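# Tight regret bound of bandit convex optimization in hyperbolic space

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit convex optimization, a learner competes with the best fixed decision while observing one loss value per round. The minimax regret in Euclidean space has recently been determined up to logarithms. In hyperbolic space, the standard geometry for hierarchical data, the existing guarantee after $T$ rounds is $O(T^{3/4})$, and the price of curvature has been unknown. This paper determines the minimax regret against an adaptive adversary in hyperbolic space. For large $T$ it is $(d\zeta)^{3/2}\sqrt T$ up to logarithms, where $d$ is the dimension and $\zeta$ is the domain's diameter in units of the curvature radius. The result is tight in the dimension, the curvature and the horizon simultaneously. In particular, the costs of dimension and curvature multiply, and both are polynomial although the domain's volume is exponential. We also prove that, in each fixed dimension, the rate $\zeta^{3/2}\sqrt T$ is attainable up to logarithms on every Hadamard manifold of bounded curvature. The upper bounds are information-theoretic.

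## 1. Introduction

Many sequential decision problems reveal only the loss of the decision actually made. **Bandit convex optimization** models them by assuming that each loss is a convex function of the decision. In Euclidean space, successive works reduced the regret from $T^{3/4}$ (Flaxman et al., 2005) to $\mathrm{poly}(d)\sqrt T$ (Bubeck & Eldan, 2016; Bubeck et al., 2017; Lattimore, 2020) and finally to $d^{3/2}\sqrt T$ (Bakhtiari et al., 2026), omitting logarithms.

Decisions often lie in a curved space. Hierarchies are represented in hyperbolic space (Nickel & Kiela, 2017), and covariance matrices form a manifold of nonpositive curvature. Natural losses on these spaces, such as distances, are convex along geodesics but need not be convex in coordinates.

For such losses, the best published regret known to us is $O(T^{3/4})$ (Wang et al., 2023; Hu et al., 2023). The Euclidean results do not transfer through a chart, since even a small violation of convexity accumulates linearly in $T$. Covering the domain by nearly flat pieces does not help either, since exponentially many are needed. Two observations suggest the correct rate.

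- A learner can explore near the center of the candidate minimizers, where the space is almost flat. Convexity turns an advantage $\epsilon$ at distance $\zeta$ into a slope $\epsilon/\zeta$ there. The volume then matters only through its logarithm, which is about $d\zeta$.
- An adversary can confine the learner to a ball of radius about $d^{-1/2}$ around that center. A thin corridor from the ball to the minimizer is almost invisible from any fixed direction.

Our contributions are as follows.

- We prove the upper bound $\tilde O((d\zeta)^{3/2}\sqrt T)$ on every compact convex subset of hyperbolic space.
- We prove a matching lower bound on hyperbolic balls. Even i.i.d. losses force regret $\Omega(d\zeta^{3/2}\sqrt T)$.
- We prove that, in fixed dimension, $\tilde O(\zeta^{3/2}\sqrt T)$ holds on all Hadamard manifolds of bounded curvature, with no symmetry assumption.

Section 2 defines the problem, Section 3 states the main theorem, and Section 4 gives examples. Section 5 isolates the geometric estimate behind the upper bounds. Section 6 compares with earlier work, and Section 7 discusses the proofs and the remaining questions. All proofs are in the supplementary materials.

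## 2. Preliminaries

**Notation.** The symbols $C,c$ denote positive absolute constants that may change between occurrences. We write $a_+=\max\{a,0\}$, and $p(f)$ for the integral of $f$ under a distribution $p$. A random object is *finite* if it takes finitely many values.

### 2.1. Decision space

Let $M$ be a $d$-dimensional **Hadamard manifold**, that is, a complete simply connected manifold of nonpositive curvature. We suppose that its sectional curvature lies in $[-\kappa,0]$. Its distance is $\rho$, its closed balls are $B(x,r)$, and $\log_x$ is the inverse of the exponential map. Convexity always means convexity along geodesics. We use the following standard facts (Bridson & Haefliger, 1999; Sturm, 2003; Petersen, 2016).

- **(G1)** The distance is jointly convex. Hence $z\mapsto\min_{y\in A}[h(y)+\psi(\rho(y,z))]$ is convex if $A$ is compact and convex, $h$ is continuous and convex, and $\psi$ is convex and nondecreasing. Convex functions have subgradients at interior points.
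- **(G2)** Points $x_i$ in a closed convex set $A$, with probability weights $\alpha_i$, have a barycenter $b\in A$ satisfying $\sum_i\alpha_i\log_bx_i=0$. Every continuous convex $h$ on $A$ satisfies $h(b)\le\sum_i\alpha_ih(x_i)$.
- **(G3)** At distance $r$ from $x$, the Hessian of $\rho(\cdot,x)^2/2$ has eigenvalues in $[1,1+\kappa r^2/3]$. The volume of a ball of radius $r$ is between $1$ and $e^{(d-1)\sqrt\kappa r}$ times the Euclidean one.

### 2.2. Models of hyperbolic space

Let $\mathbb H^d$ have curvature $-1$. The **Klein chart** centered at $o$ sends the point at distance $r$ from $o$ in direction $e$ to $(\tanh r)e$. It maps geodesics to straight segments. Hyperbolic lengths are at least Euclidean lengths, and at most $4/3$ times them in $\{|x|\le1/2\}$.

In the **half-space model** $\{(u,z):u\in\mathbb R^{d-1},z>0\}$,
$$\cosh\rho((u,z),(u',z'))=\frac{|u-u'|^2+z^2+z'^2}{2zz'}.$$
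The Klein chart centered at $(0,1)$ is
$$(u,z)\mapsto\frac{(2u,\ |u|^2+z^2-1)}{1+|u|^2+z^2}.\tag{1}$$
The **Busemann functions** $-\ln z$ and $\ln[(|u-\theta|^2+z^2)/z]$, for $\theta\in\mathbb R^{d-1}$, are convex and 1-Lipschitz. Each decreases at unit speed along a ray from any point.

### 2.3. Feedback and regret

Fix a domain $K\subset M$ and a class $\mathcal F$ of losses. In round $t$, the adversary chooses $f_t\in\mathcal F$ using the past actions and its own randomness. Simultaneously, the learner chooses $x_t\in K$, possibly at random. It observes only $f_t(x_t)$. The **minimax regret** is
$$\mathcal R_T=\inf_{\rm learner}\ \sup_{\rm adversary}\ \mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{x\in K}\sum_{t=1}^Tf_t(x)\Big].$$

## 3. Tight rate of regret in negatively curved space

**Assumption 1.** Let $d\ge2$, $T\ge3$ and $\Lambda\ge1$.

- **(C1)** $M$ is a $d$-dimensional Hadamard manifold with curvature in $[-\kappa,0]$.
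- **(C2)** $K$ is compact and convex, with diameter $D>0$.
- **(C3)** $\mathcal F$ consists of all convex $(\Lambda/D)$-Lipschitz functions $K\to[0,1]$.

We put $\zeta=1+\sqrt\kappa D$ and $L=\ln(5\Lambda T)$.

**Remark 1.** The domain need not contain a ball, and the losses need not be smooth or defined outside $K$.

**Theorem 1.** Suppose that Assumption 1 holds.

(i) If $M$ has constant curvature $-\kappa$, then
$$\mathcal R_T\le C\,d\zeta\ln(2d)\sqrt{d(\zeta+L)\,T\ln T}.$$

(ii) Suppose in addition that $K$ is a ball and $\zeta\ge C$. If $T\ge Cd^{10}\zeta^{11}$, then
$$\mathcal R_T\ge\frac{c\,(d\zeta)^{3/2}\sqrt T}{\ln T}.$$

(iii) On the ball in (ii), for every $T$, we have $\mathcal R_T\ge c\min\{T,\ d\zeta^{3/2}\sqrt T\}$, even if the losses are restricted to be i.i.d.

(iv) For every $M$ satisfying (C1) and every integer $m\ge1$,
$$\mathcal R_T\le(Cd)^{3m}\,e^{L/(3^m-1)}\,\zeta L\sqrt{d(\zeta+L)\,T}.$$

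**Remark 2.** In Theorem 1,

(a) Parts (i) and (ii) give $\mathcal R_T=\tilde\Theta((d\zeta)^{3/2}\sqrt T)$. For $\zeta\ge L$, they differ by a factor $O(\ln(2d)\ln^{3/2}T)$.

(b) With $m=\lceil\log_3(1+L)\rceil$, part (iv) becomes $L^{O(\ln 2d)}\zeta^{3/2}\sqrt T$. By (iii), hyperbolic space is therefore a hardest Hadamard manifold of its dimension, up to logarithms.

(c) The upper bounds use only one random bit per round, with conditional mean $f_t(x_t)$. They therefore also cover unbiased noisy observations in $[0,1]$.

## 4. Examples

### 4.1. Euclidean vs hyperbolic

Consider a ball of large radius $R$ in $\mathbb H^d$. For small $\epsilon$, average regret $\epsilon$ takes $\tilde\Theta(d^3R^3/\epsilon^2)$ rounds. The Euclidean count is $\tilde\Theta(d^3/\epsilon^2)$ at any radius. The exponential volume thus costs a factor $R^3$, uniformly in the dimension.

### 4.2. Positive definite matrices

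The $n\times n$ positive definite matrices with the affine-invariant metric satisfy (C1) with $d=n(n+1)/2$ and $\kappa=1/2$. For fixed $n$, part (iv) gives regret $\tilde O((1+D)^{3/2}\sqrt T)$. For fixed $m$, it gives a bound polynomial in $n$, with exponent $1/2+1/(3^m-1)$ on $T$.

### 4.3. Horospherically convex losses

The losses used for (iii) are increasing affine functions of a Busemann function, so they are horospherically convex. With gradient feedback, such losses admit regret independent of curvature (Sahinoglu & Shahrampour, 2025). Part (iii) shows that this independence fails under bandit feedback.

## 5. Core evaluation: witness constant

Suppose that the learner expects the loss $\bar f$, while the true loss has a lower minimum at an unknown location. The learner needs a point where the discrepancy is visible in proportion to the cost of playing there.

**Definition 1.** A number $\delta\in(0,1]$ is a **witness constant** if the following holds. Let $\bar f\in\mathcal F$ and $\epsilon\in[1/T,1]$, and let $f\in\mathcal F$ be a finite random function with $\min f\le\min\bar f-\epsilon$ surely. Then some $z\in K$ satisfies
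$$\mathbb E|f(z)-\bar f(z)|\ge\delta\,(\bar f(z)-\min\bar f+\epsilon).$$

**Theorem 2.** Suppose that Assumption 1 holds.

(i) In constant curvature $-\kappa$, the number $c/(d\zeta\ln2d)$ is a witness constant.

(ii) In general, $(Cd)^{-3m}e^{-L/(3^m-1)}/(\zeta\sqrt L)$ is a witness constant for every integer $m\ge1$.

**Remark 3.** Appendix A converts a witness constant into regret $\tilde O(\delta^{-1}\sqrt{d\zeta T})$. By Theorem 1 (ii), the constant in (i) is therefore optimal up to logarithms.

## 6. Related work and comparison

Wang et al. (2023) and Hu et al. (2023) obtain $O(T^{3/4})$ regret from one-point feedback, using gradient estimates on Hadamard manifolds with homogeneity or symmetry assumptions. With gradient oracles, the cost of curvature was studied by Hamilton & Moitra (2021) and Criscitiello & Boumal (2023). Criscitiello (2026) and Wu et al. (2026) determined it for deterministic Lipschitz optimization in hyperbolic space.

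In Euclidean space, Bakhtiari et al. (2026) prove the upper bound $\tilde O(d^{3/2}\sqrt T)$. Rajaraman & Han (2026) prove $\tilde\Omega(d^{4/3}\sqrt T)$ for stochastic losses. He & Zhang (2026) report a high-probability lower bound of order $d^{3/2}\sqrt T/\log d$, due to mt0-svg (2026) and based on a construction of Bakhtiari et al. (2025).

**Remark 4 (Comparison and borrowed techniques).**

(a) For $\kappa=0$, Theorem 1 (i) recovers the rate of Bakhtiari et al. (2026), which we do not claim as new. The Euclidean lower bounds do not address the factor $\zeta^{3/2}$ or its interaction with $d$.

(b) Appendix A adapts the information ratio (Russo & Van Roy, 2016; Lattimore, 2020) and exploration by optimization (Lattimore & György, 2021; Foster et al., 2022).

(c) In Appendix B, moving a Gaussian point slightly toward a candidate minimizer follows the kernel of Bubeck et al. (2017). Comparing two points on a ray follows Bubeck & Eldan (2016) and Lattimore (2020). The reweighting is from Cohen et al. (2015). Martínez-Rubio (2022) used the Klein chart for optimization.

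(d) Appendix C uses infimal convolution on Hadamard manifolds (Azagra & Ferrera, 2006).

(e) In Appendix E, the idea of hiding a minimizer by concentration of measure is due to Bakhtiari et al. (2025).

## 7. Discussion on proof and future work

The upper bound in hyperbolic space chooses a new Klein chart for each distribution of minimizers. The losses are not convex in this chart, but their directional derivatives keep their signs and are distorted by controlled factors, which suffices. The lower bound mirrors this. The adversary keeps a small ball at the center of the learner's posterior and penalizes leaving it, except through a hidden corridor.

In variable curvature, no chart straightens all geodesics. However, a ball of radius $r$ is Euclidean up to an error $\kappa r^3$. Each use of the Euclidean estimate therefore cubes the scale, and $O(\ln L)$ uses suffice.

We leave three questions open. Our learner works on an exponentially large net, so it does not run in polynomial time. The lower bound (ii) uses an adaptive adversary, and for oblivious ones our bounds differ by $\sqrt d$, apart from logarithms. Finally, in variable curvature we do not know whether $L^{O(\ln2d)}$ can be replaced by $\mathrm{poly}(d,L)$.

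## References

- Azagra, D. and Ferrera, J. Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature. *Rev. Mat. Complut.*, 2006.
- Bakhtiari, A., Lattimore, T. and Szepesvári, C. Thompson sampling for bandit convex optimisation. *COLT*, 2025.
- Bakhtiari, A., Jamieson, K., Lattimore, T. and Ratliff, L. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- Bridson, M. and Haefliger, A. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- Bubeck, S. and Eldan, R. Multi-scale exploration of convex functions and bandit convex optimization. *COLT*, 2016.
- Bubeck, S., Lee, Y. T. and Eldan, R. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- Cohen, M. et al. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Criscitiello, C. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
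- Criscitiello, C. and Boumal, N. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.
- Fan, K. Minimax theorems. *PNAS*, 1953.
- Flaxman, A., Kalai, A. and McMahan, H. B. Online convex optimization in the bandit setting. *SODA*, 2005.
- Foster, D., Rakhlin, A., Sekhari, A. and Sridharan, K. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- Frank, R. and Seiringer, R. Non-linear ground state representations and sharp Hardy inequalities. *J. Funct. Anal.*, 2008.
- Hamilton, L. and Moitra, A. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
- He, L. and Zhang, L. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- Hu, Z., Wang, G. and Abernethy, J. Riemannian projection-free online learning. *NeurIPS*, 2023.
- Lattimore, T. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.
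- Lattimore, T. and György, A. Mirror descent and the information ratio. *COLT*, 2021.
- Martínez-Rubio, D. Global Riemannian acceleration in hyperbolic and spherical spaces. *ALT*, 2022.
- mt0-svg, 2026. Cited from Section 2.3 of He & Zhang (2026).
- Nickel, M. and Kiela, D. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.
- Petersen, P. *Riemannian Geometry*, 3rd edition. Springer, 2016.
- Rajaraman, N. and Han, Y. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Sahinoglu, E. and Shahrampour, S. Online optimization on Hadamard manifolds: curvature independent regret bounds on horospherically convex objectives. arXiv:2509.11236, 2025.
- Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.
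- Wang, X., Tu, Z., Hong, Y., Wu, Y. and Shi, G. Online optimization over Riemannian manifolds. *JMLR*, 2023.
- Wu, W. et al. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184, 2026.

# Supplementary Materials

## A. Proof of Theorem 1 (i) and (iv)

Both parts follow from Theorem 2 and the next proposition.

**Proposition 1.** If $\delta$ is a witness constant, then $\mathcal R_T\le C\delta^{-1}\sqrt{d(\zeta+L)T\ln T}$.

*Proof.* Let $A$ be a maximal $D/(\Lambda T)$-separated subset of $K$. By (G3), $\ln|A|\le2d(\zeta+L)$. Rounding a point to $A$ changes every loss by at most $1/T$. Put $b=4\delta^{-1}\sqrt{\ln T}$.

*Step 1: one round under a prior.* Let $(f,X)$ be a finite random element of $\mathcal F\times A$, with $f$ determined by $X$, and let $\bar f=\mathbb Ef$. Define
$$r(p)=p(\bar f)-\mathbb Ef(X),\qquad v(p)=\int\operatorname{Var}f(z)\,p(dz).$$
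We claim that some distribution $p$ on $A$ satisfies
$$r(p)\le b\sqrt{v(p)}+2b/T.\tag{2}$$
Let $o$ minimize $\bar f$, and put $\Delta=\bar f(o)-\mathbb Ef(X)$. If $\Delta\le2/T$, round $o$ to $A$.

Otherwise let $\pi(\epsilon)=\mathbb P(\min f\le\bar f(o)-\epsilon)$. Since $\int_{\Delta/2}^1\pi\ge\Delta/2$, some $\epsilon\in[\Delta/2,1]$ has $\epsilon\pi(\epsilon)\ge\Delta/(2\ln T)$. Apply Definition 1 conditionally on the corresponding event. We obtain $z$ with
$$\operatorname{Var}f(z)\ge\pi(\epsilon)\delta^2(\epsilon+u)^2,\qquad u=\bar f(z)-\bar f(o).$$
Play $z$ with probability $\Delta/(\Delta+u)$, and $o$ otherwise. Then $r\le2\Delta$. Since $(\epsilon+u)^2\ge\epsilon(\Delta+u)/2$, we also have $v\ge\delta^2\Delta^2/(4\ln T)$. Hence $r\le b\sqrt v$. Rounding changes each of $r$ and $\sqrt v$ by at most $1/T$, which proves (2).

*Step 2: an update rule.* Fix $\eta>0$ and a distribution $q$ on $A$ with full support. Put $\omega=\eta^2b^2+(2\eta b+1)/T$. We claim that there are distributions $p$ and $Q_{a,y}\ge q/T$ on $A$, indexed by $a\in A$ and $y\in\{0,1\}$, such that all $(f,x)\in\mathcal F\times A$ satisfy
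$$\eta\,(p(f)-f(x))+\mathbb E_{a\sim p,\ y\sim{\rm Ber}(f(a))}\sqrt{q(x)/Q_{a,y}(x)}\le1+\omega.\tag{3}$$

In the variables $p(a)$ and $S_{a,y}(x)=p(a)Q_{a,y}(x)$, the feasible set is compact and convex. The left side is continuous and convex on it, since its nonlinear terms are nonnegative multiples of $p(a)^{3/2}S_{a,y}(x)^{-1/2}$. By the minimax theorem (Fan, 1953), it suffices to satisfy (3) on average for each finite random pair $(f,X)$. By linearity, we may replace $f$ by $\mathbb E[f\mid X]$.

Take $p$ from Step 1. Put $\ell_x=\mathbb P(y\mid a,X=x)/\mathbb P(y\mid a)$, with $\ell_x=1$ when this is undefined. Define the following functions of $(a,y)$:
$$Z=\sum_xq(x)\ell_x,\qquad Q'(x)=q(x)\ell_x/Z,\qquad H=\sum_x\mathbb P(X=x)\sqrt{\ell_x}\le1.$$
We have $\mathbb EZ=1$. The inequality $\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le1-(\alpha-\beta)^2/2$ gives $\mathbb EH\le1-v(p)/2$. By Cauchy–Schwarz,
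$$\mathbb E\sqrt{q(X)/Q'(X)}=\mathbb E[\sqrt Z\,H]\le\sqrt{\mathbb EH}\le1-v(p)/4.$$
Replacing $Q'$ by $Q=(1-1/T)Q'+q/T$ adds at most $1/T$ to this bound. Together with (2) and $\eta b\sqrt v\le v/4+\eta^2b^2$, this proves (3).

*Step 3: summation.* Start with $q_1$ uniform. In round $t$, take $(p_t,Q)$ satisfying (3) for $q_t$. Draw $x_t\sim p_t$ and $y_t\sim{\rm Ber}(f_t(x_t))$, and set $q_{t+1}=Q_{x_t,y_t}$.

Write $G_t(x)=\sum_{s\le t}(p_s(f_s)-f_s(x))$. By (3) and $1+u\le e^u$, the process $q_{t+1}(x)^{-1/2}e^{\eta G_t(x)-t\omega}$ is a supermartingale for each $x$. Hence $\mathbb E\sum_xe^{\eta G_T(x)}\le|A|^{3/2}e^{T\omega}$. Jensen's inequality gives
$$\mathcal R_T\le1+\eta^{-1}\big(\tfrac32\ln|A|+1\big)+\eta b^2T+2b.$$
Optimizing $\eta$ completes the proof. ∎

## B. Proof of Theorem 2 (i)

Apply the next lemma to $\bar f-\min\bar f+\epsilon$ and $(f-\min\bar f+\epsilon)_+$. Taking the positive part can only reduce their difference.

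**Lemma 1.** Let $M$ have constant curvature $-\kappa\le0$, and let $K$ be convex with diameter at most $D$. Let $g>0$ be convex on $K$. Let $f\ge0$ be a finite random convex function on $K$ that vanishes at a point $X=X(f)$. Put $e(z)=\min\{1,|f(z)/g(z)-1|\}$. Then some $z\in K$ satisfies $\mathbb Ee(z)\ge c/(d\zeta\ln2d)$.

*Proof.* *Step 1: a chart.* We choose coordinates in which $|X|\le1$, $\mathbb EX=0$, and the following hold with $\sigma=1/(5\zeta)$ for all $z\in K$ with $|z|\le0.3$.

(a) $f(z+u(X-z))\le(1-\sigma u)f(z)$ for $u\in[0,1]$.

(b) If $z$ is in the relative interior of a convex set $K'\subset K$, then some linear form $\ell_z$ satisfies
$$g(y)/g(z)\ge1+\min\{\ell_z(y-z),\,2\ell_z(y-z)\}\quad\text{for all }y\in K'\text{ with }|y|\le1/2.$$

For $\kappa=0$, translate and rescale. Otherwise normalize $\kappa=1$ and center the Klein chart at a minimizer of $o\mapsto\mathbb E\ln\cosh\rho(o,X)$. The first-order condition is exactly $\mathbb EX=0$.

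If $|X-z|\ge1/5$, then $\rho(z,X)\le5D|X-z|$. Otherwise $|X|\le1/2$ and $\rho(z,X)\le\frac43|X-z|$. In both cases, the point in (a) lies at least a fraction $\sigma u$ along the geodesic from $z$ to $X$, which proves (a).

For (b), we have $\log_zy=\chi(y-z)$ with a scalar $\chi\in[3/4,4/3]$. Take $\ell_z$ to be $3/(4g(z))$ times a subgradient of $g$ within the totally geodesic subspace spanned by $K'$.

Below we evaluate $f$ and $g$ only on the polytope spanned by the values of $X$. They are continuous on the relative interior of each face, hence measurable.

*Step 2: reweighting.* Put $B=100(d+1)$. There are weights $s=s(X)\in[0,1]$ with $\mathbb P(s=1)\ge0.99$ such that
$$s^2\ell(X)^2\le B\,\mathbb E[s^2\ell(X)^2]\quad\text{surely, for every affine }\ell.\tag{4}$$
To see this, let $\tilde x=(1,x)$ and $A_s=\mathbb E[s^2\tilde X\tilde X^\top]+\nu I$ with $\nu>0$. Maximize $\sum_xs(x)$ subject to $s(x)^2\tilde x^\top A_s^{-1}\tilde x\le B$ for all values $x$ of $X$. Increasing one weight relaxes the other constraints, so the constraint at $x$ is tight whenever $s(x)<1$. The left sides have mean at most $d+1$, so $\mathbb P(s<1)\le0.01$. Now let $\nu\to0$ along a convergent subsequence.

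Define
$$\mu=\mathbb E[sX]/\mathbb Es,\qquad V=s(X-\mu),\qquad\Sigma=\mathbb EVV^\top.$$
Then $|\mu|\le1/99$, $\mathbb EV=0$ and $\operatorname{tr}\Sigma\le2$. If $\Sigma=0$, then $X=\mu$ with probability at least $0.99$, and $z=\mu$ proves the lemma. Otherwise let $H$ be the range of $\Sigma$, and invert $\Sigma$ on $H$. By (4), $V^\top\Sigma^{-1}V\le B$.

*Step 3: a Gaussian point and its displacement.* Let $t=1/(C_1B\ln B)$ with $C_1$ a large absolute constant. Draw $W\sim N(0,t\Sigma)$ independently of $f$, and put
$$Z=\mu+W,\qquad Y=Z+ts(X-Z),\qquad\beta=W^\top\Sigma^{-1}V,\qquad\mathcal G=\{|\beta|\le1/8\}.$$
Note that $Y-\mu=(1-ts)W+tV$. Given $f$, the density of $Y$ restricted to $\mathcal G$ is therefore at most $(1-t)^{-d}e^{1/8+tB/2}\le2$ times the density of $Z$. Setting $e=0$ outside the polytope, we obtain
$$\mathbb E[1_{\mathcal G}(e(Z)+e(Y))]\le3\,\mathbb Ee(Z).\tag{5}$$

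Call $w$ *regular* if $|w|\le1/4$ and
$$\mathbb E[(1+|\beta|)1_{\mathcal G^c}\mid W=w]\le1/(100B).$$
Given $f$, the variable $\beta$ is a centered Gaussian with variance at most $tB$. Thus $\mathbb E[(1+|\beta|)1_{\mathcal G^c}]\le Ce^{-1/(256tB)}$. Also $\mathbb E|W|^2\le2t$. By Markov's inequality, $W$ is regular with probability at least $1/2$ when $C_1$ is large.

*Step 4: displacements surround a regular point.* Condition on a regular $w$ and put $z=\mu+w$, so that $|z|\le0.3$ and $|Y|\le1/2$. Let $\ell$ be a nonzero linear form on $H$, normalized so that $\xi=\ell(V)$ has $\mathbb E|\xi|=1$. Then $\mathbb E\xi_+=1/2$.

By (4), $\max\xi^2\le B\mathbb E\xi^2\le B\max|\xi|$, so $|\xi|\le B$. Since $\ell(w)=\mathbb E[\xi\beta]$, regularity gives $|\ell(w)|\le1/8+1/100\le1/4$. Consequently,
$$\ell(Y-z)=t(\xi-s\ell(w)),\qquad\mathbb E[1_{\mathcal G}(\xi-s\ell(w))_+]\ge\tfrac12-\tfrac1{100}-\tfrac14\ge\tfrac15.\tag{6}$$
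In particular, every nonzero $\ell$ is positive on $x-z$ for some $x$ with $s(x)>0$. Hence $z$ is in the interior, relative to $\mu+H$, of the convex hull $K'$ of these points. Also $Y\in K'$, so (b) applies.

*Step 5: comparing the two points.* Write $\ell_z=\lambda\ell$ on $H$, with $\lambda\ge0$ and $\ell$ normalized as above. We use the following elementary fact. If $f(Y)/g(Y)\le(1-\gamma)f(z)/g(z)$ with $\gamma\in[0,1]$, then $e(z)+e(Y)\ge\gamma$.

Suppose that $\lambda\le\sigma/20$. The event $\mathcal G\cap\{s=1,|\xi|\le2\}$ has probability at least $0.48$. On it, $f(Y)\le(1-\sigma t)f(z)$ and $g(Y)\ge(1-\sigma t/4)g(z)$. We may therefore take $\gamma=3\sigma t/4$.

Suppose instead that $\lambda>\sigma/20$. Put $\tau=\sigma t(\xi-s\ell(w))_+/20\le1$. Whenever $\tau>0$, we have $f(Y)\le f(z)$ and $g(Y)\ge(1+\tau)g(z)$. We may therefore take $\gamma=\tau/2$.

Using (6) in the second case, both cases give $\mathbb E[1_{\mathcal G}(e(z)+e(Y))\mid W=w]\ge\sigma t/200$. Then (5) yields $\mathbb Ee(Z)\ge\sigma t/1200$. Since $Z$ is independent of $f$, the lemma follows. ∎

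## C. Proof of Theorem 2 (ii)

For $\kappa=0$, Lemma 1 gives a point $z$ with
$$\mathbb P(|f(z)-g(z)|\ge a\,g(z))\ge a,\qquad a=c/(d\ln2d)\le1.\tag{7}$$
We first transfer this to small subsets of $M$.

**Lemma 2.** Let $A\subset M$ be compact and convex, with diameter at most $r$. Let $G$ and a finite random function $F$ be positive and convex on $A$, with $\lambda$-Lipschitz logarithms. Suppose that $\min F\le(1-\tau)\min G$ surely, where $\tau\in(0,1)$, and that $6\kappa r^3\lambda\le a\tau$. Then some $y\in A$ satisfies
$$\mathbb P\big(|F(y)-G(y)|\ge a\tau G(y)/2\big)\ge a.$$

*Proof.* Fix $o\in A$ and put $\eta=\kappa r^3/3$. Let $\Gamma$ be parallel transport from $y$ to $o$. Integrating the Hessian bound (G3) along $[o,y]$ gives
$$|\Gamma\log_yx-\log_ox+\log_oy|\le\eta\qquad(x,y\in A).$$
Hence $\rho(x,y)\le|\log_ox-\log_oy|+\eta$, and every barycenter $b$ satisfies $|\log_ob-\sum_i\alpha_i\log_ox_i|\le\eta$.

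For $u$ in the Euclidean convex hull of $\log_oA$, define the convex function
$$\hat F(u)=\inf\Big\{\sum_i\alpha_iF(x_i):\ \Big|u-\sum_i\alpha_i\log_ox_i\Big|\le\eta\Big\},$$
where the infimum is over finite probability weights on $A$. Define $\hat G$ likewise. Let $\Psi(u)$ be the barycenter of a fixed exact representation of $u$.

The single point $\Psi(u)$ is admissible in the infimum. The barycenter of any admissible combination lies within distance $4\eta$ of it. By (G2) and $4\eta\lambda\le a\tau/4$,
$$e^{-a\tau/4}F(\Psi(u))\le\hat F(u)\le F(\Psi(u)),$$
and similarly for $G$.

Put $h=(1-\tau)\min G$. The function $(\hat F-h)_+$ has a zero, and $\hat G-h\ge\tau\hat G>0$. By (7), some $u$ has $|\hat F(u)/\hat G(u)-1|\ge a\tau$ with probability at least $a$. Take $y=\Psi(u)$, and use $(1+x)e^{-x/4}\ge1+x/2$ and $(1-x)e^{x/4}\le1-x/2$ for $x\in[0,1]$. ∎

*Proof of Theorem 2 (ii).* Let $\bar f,f,\epsilon$ be as in Definition 1, and let $o$ minimize $\bar f$. Put
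$$b=\frac a2,\qquad q=e^{-L/(3^m-1)},\qquad\sigma=\frac{q\,b^{m/2}}{10\zeta\sqrt L},\qquad\epsilon'=\frac{\sigma\epsilon}2.$$
We show that $\sigma b^{2m}/4$ is a witness constant. This suffices because $b^{-5/2}\le(Cd)^3$.

*Step 1: localization.* If $f(o)\ge\bar f(o)+\epsilon'$ with probability at least $1/2$, take $z=o$. Otherwise condition on the complementary event.

At a fraction $\sigma$ of the way from $o$ to a minimizer of $f$, convexity gives $f\le\bar f(o)-\epsilon'$. On $K_0=K\cap B(o,\sigma D)$, define
$$g_m=2+\frac{\bar f-\bar f(o)}{\epsilon'},\qquad f_m=\max\Big\{1,\ 2+\frac{f-\bar f(o)}{\epsilon'}\Big\}.$$
Their minima are $2$ and $1$, respectively. With $r_0=2\sigma D$, both are $(4\Lambda T/r_0)$-Lipschitz and take values in $[1,e^L]$.

*Step 2: smoothing.* Let $r_j=r_0q^{3^j-1}$ and $\psi_j(x)=e^{2Lx/r_j}-1$. For $j=m-1,\dots,1$, define
$$f_j(z)=\min_{y\in K_0}[f_{j+1}(y)+\psi_j(\rho(y,z))],$$
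and define $g_j$ likewise. These functions are convex by (G1). They keep the same minima, and their values stay in $[1,e^L]$. The minimizing $y$ therefore lies in $B(z,r_j/2)$.

Because $f_{j+1}\ge1$, moving $z$ by a distance $x$ multiplies the bracket by at most $e^{2Lx/r_j}$. Thus $\ln f_j$ and $\ln g_j$ are $(2L/r_j)$-Lipschitz. This also holds for $j=m$, since $r_m=r_0e^{-L}$.

Put $\tau_j=b^j/2$. For $0\le j<m$,
$$6\kappa r_j^3\cdot\frac{4L}{r_{j+1}}=\frac{24L\kappa r_0^2}{q^2}\le b^m\le a\tau_j.\tag{8}$$

*Step 3: descent through the scales.* We show by induction that, for $j=1,\dots,m$, some $z_j\in K_0$ satisfies
$$\mathbb P\big(|f_j(z_j)-g_j(z_j)|\ge\tau_jg_j(z_j)\big)\ge b^j.\tag{9}$$
For $j=1$, apply Lemma 2 to $f_1,g_1$ on $K_0$ with $\tau_0=1/2$, using (8).

Assume (9) for some $j<m$. One of the two signs of the difference has probability at least $b^j/2$. On $A=K_0\cap B(z_j,r_j/2)$, put
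$$F=f_{j+1}+\psi_j(\rho(\cdot,z_j)),\qquad G=g_{j+1}+\psi_j(\rho(\cdot,z_j)).$$
Then $\min F=f_j(z_j)$, $\min G=g_j(z_j)$, $F-G=f_{j+1}-g_{j+1}$ and $G\ge g_{j+1}$.

For the positive sign, a minimizer of $G$ serves as $z_{j+1}$. For the negative sign, condition on it and apply Lemma 2. Its hypothesis follows from (8), since $\ln F$ and $\ln G$ are $(4L/r_{j+1})$-Lipschitz. We obtain relative difference at least $b\tau_j=\tau_{j+1}$ with probability at least $ab^j/2=b^{j+1}$.

Finally, take $j=m$ and undo the normalization and conditioning of Step 1. This gives
$$\mathbb E|f(z_m)-\bar f(z_m)|\ge\tfrac14b^{2m}\big(\sigma\epsilon+\bar f(z_m)-\bar f(o)\big),$$
as required. ∎

## D. Proof of Theorem 1 (iii)

Here and in Appendix E, normalize $\kappa=1$ and use the half-space model. Put $k=d-1$ and $K=B((0,1),R)$, where $R=D/2$ exceeds a large absolute constant. Our random adversaries do not depend on the learner's strategy, so we may assume that the learner is deterministic.

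*The losses.* Draw $\theta\sim N(0,I/k)$ and independent uniform variables $U_t$ on $[0,1]$. For $0<\alpha\le1/(2R)$, define
$$b_\theta(u,z)=\ln\frac{|u-\theta|^2+z^2}{z(1+|\theta|^2)},\qquad f_t=U_t+\alpha U_t(1-U_t)\,b_\theta.$$
On $K$ we have $|b_\theta|\le R$ and $\min b_\theta=-R$. Thus $f_t\in\mathcal F$, the losses are i.i.d. given $\theta$, and the expected regret is at least
$$\frac\alpha6\sum_t\big(R+\mathbb Eb_\theta(x_t)\big).\tag{10}$$

For $|\beta|\le1/2$, the map $U\mapsto U+\beta U(1-U)$ is a diffeomorphism of $[0,1]$. The density $p_\beta(y)$ of its image is positive and smooth in $(\beta,y)$ on a compact set. Hence
$$|\partial_\beta\ln p_\beta|\le C,\qquad\int(\sqrt{p_\beta}-\sqrt{p_{\beta'}})^2\le C(\beta-\beta')^2.\tag{11}$$

*An information recursion.* Write $x_t=(u_t,z_t)$. Let $s=2$ if $k\ge3$, and $s=1/2$ otherwise. We construct numbers $N_t\ge0$ with $N_0\le C$ and
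$$\mathbb E|u_t-\theta|^{-s}\le CN_{t-1},\qquad N_t-N_{t-1}\le C\alpha^2d^{-2}\big(1+\mathbb E|u_t-\theta|^{-s}\big).\tag{12}$$
Let $\varphi_t$ be the square root of the joint density of $\theta$ and the first $t$ observations.

For $k\ge3$, put $N_t=k^{-2}\int|\nabla_\theta\varphi_t|^2$, so that $N_0=1/4$. Hardy's inequality states that
$$\int\frac{\varphi^2}{|\theta-u|^2}\le\frac4{(k-2)^2}\int|\nabla\varphi|^2\qquad(\varphi\in H^1(\mathbb R^k)).$$
Applying it for each history proves the first part of (12). The scores of successive observations are martingale differences. The second part therefore follows from (11) and $|\nabla_\theta b_\theta(u,z)|\le1+2/|u-\theta|$.

For $k\le2$, put
$$N_t=\iint\frac{\|\varphi_t(\theta,\cdot)-\varphi_t(\theta',\cdot)\|_2^2}{|\theta-\theta'|^{k+1/2}}\,d\theta\,d\theta'.$$
The first part of (12) follows from the fractional Hardy inequality (Frank & Seiringer, 2008):
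$$\int\frac{\varphi^2}{|\theta-u|^{1/2}}\le C\iint\frac{(\varphi(\theta)-\varphi(\theta'))^2}{|\theta-\theta'|^{k+1/2}}\qquad(\varphi\in H^{1/4}(\mathbb R^k)).$$
For densities $p,p'$ and numbers $w,w'\ge0$, we have
$$\|w\sqrt p-w'\sqrt{p'}\|_2^2=(w-w')^2+ww'\|\sqrt p-\sqrt{p'}\|_2^2.$$
Together with (11) and $2ww'\le w^2+w'^2$, this gives
$$N_t-N_{t-1}\le C\alpha^2\,\mathbb E\int\frac{(b_\theta(x_t)-b_{\theta'}(x_t))^2}{|\theta-\theta'|^{k+1/2}}\,d\theta'.$$

Consider the term $\ln(|u-\theta|^2+z^2)$ of $b_\theta$, and rescale so that its argument equals one. With $h=|\theta-\theta'|$, its increment is $O(h)$ for $h\le1/2$. For all $h$, its absolute value is at most $2\big|\ln|u-\theta'|\big|+2\ln(1+h)$. The rescaled integral is therefore bounded, so this term contributes at most $C(|u-\theta|^2+z^2)^{-1/4}$. The term $\ln(1+|\theta|^2)$ is the case $(u,z)=(0,1)$. This proves (12).

*Conclusion.* By (12), $1+N_t\le C\exp(C\alpha^2T/d^2)$. Moreover,
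$$b_\theta(u,z)\ge\ln(2|u-\theta|)-\ln(1+|\theta|^2),\qquad\mathbb E\ln(1+|\theta|^2)\le\ln2.$$
Jensen's inequality gives, for an absolute constant $C_2$,
$$\mathbb Eb_\theta(x_t)\ge-s^{-1}\ln\mathbb E|u_t-\theta|^{-s}\ge-C_2(1+\alpha^2T/d^2).$$
Take $R\ge4C_2$ and $\alpha=\min\{1/(2R),\,d\sqrt{R/(4C_2T)}\}$. Then (10) is at least $\alpha RT/12$, which proves the claim. ∎

## E. Proof of Theorem 1 (ii)

If $k\le C\ln T$, the claim follows from part (iii). We may therefore assume that $k/\ln T$ exceeds a large absolute constant.

We first construct a loss that is affine in the unknown parameter near one point and decreases linearly toward a distant minimizer.

**Lemma 3.** There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. Let $o=(0,1)$ and $x^*=(\omega,z^*)$, where $\big||\omega|^2-1\big|\le\epsilon_0$ and $z^*\le\epsilon_0$. Then some convex $C$-Lipschitz function $F$ on $\mathbb H^d$ has minimum $F(x^*)=1-\rho(o,x^*)/4$ and satisfies
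$$F(u,z)=P_\omega(u,z):=\frac{|u|^2-2\langle u,\omega\rangle+z^2+1+\epsilon_0}z\ge1\quad\text{on }B(o,0.1).$$

*Proof.* We have
$$P_\omega=\frac{|u-\omega|^2+z^2}z+\frac{1+\epsilon_0-|\omega|^2}z.$$
This is a nonnegative combination of exponentials of Busemann functions, hence convex.

Put $s(x)=\rho(x,x^*)-\rho(o,x^*)$. By the distance formula,
$$\frac{\cosh\rho(x,x^*)}{\cosh\rho(o,x^*)}=\frac{|u-\omega|^2+z^2+z^{*2}}{z(1+|\omega|^2+z^{*2})}.$$
As $\epsilon_0\to0$, the left side approaches $e^s$ and the right side approaches $P_\omega/2$, uniformly on $B(o,3)$ and in the dimension. Choose $\epsilon_0$ so that $|P_\omega-2e^s|\le0.1$ there and $\rho(o,x^*)>3$.

Let $U$ be the closed $0.1$-neighborhood of the segment $[o,x^*]$, which is convex. On $U$, define
$$F=\begin{cases}\max\{P_\omega,\ 1+s/4\}&\text{where }s\ge-2,\\ 1+s/4&\text{where }s<-2.\end{cases}$$
The first region lies in $B(o,2.2)$. At $s=-2$, we have $P_\omega\le2e^{-2}+0.1<1/2$, so the two formulas agree near their interface. Thus $F$ is locally convex, hence convex, and it is $C$-Lipschitz. On $B(o,0.1)$, we have $P_\omega>1.7>1+s/4$.

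Extend $F$ by $x\mapsto\min_{y\in U}[F(y)+C\rho(x,y)]$ and use (G1). ∎

*Step 1: the adversary.* Choose a large absolute constant $C_3$ and then a small one $c_3$. Put
$$r=C_3\sqrt{\frac{\ln T}k},\qquad\sigma=\frac{c_3}{\ln T}\sqrt{\frac{Rk^3}T},\qquad\gamma=\frac R{2T},\qquad\lambda_t=k(1+\gamma)^{t-1}.$$
Our assumption on $k$ ensures $2r\le0.1$. Draw $\theta\sim N(0,I/k)$, and let $x^*=(\theta,e^{-R/2})$. Draw independent noises $\xi_t\sim N(0,1/(100\ln T))$.

The adversary runs a Gaussian linear regression for $\theta$, with mean $\mu_t$ and precision $J_t$. Initially $\mu_1=0$ and $J_1=kI$. Define
$$z_t^2=\operatorname{tr}J_t^{-1}+e^{-R},\qquad o_t=(\mu_t,z_t).$$
The isometry $(u,z)\mapsto(u-\mu_t,z)/z_t$ sends $o_t$ to $(0,1)$ and $x^*$ to a point $(\omega_t,z_t^*)$. Let $P_t$ and $F_t$ be the functions of Lemma 3, pulled back by this isometry. Let $C_t$ be the closed convex hull of $B(o_t,r)\cup\{x^*\}$. The loss is
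$$f_t(x)=\tfrac12+\sigma F_t(x)+\frac{\rho(x,C_t)}{16R}+\xi_t.\tag{13}$$
From the first round in which $\big||\omega_t|^2-1\big|>\epsilon_0$ or $|\xi_t|>1/4$, the adversary plays the zero function instead.

Call round $t$ *near* if $\rho(x_t,o_t)\le2r$, and *far* otherwise. After every round, the regression receives $\theta$ plus independent $N(0,I/(\gamma\lambda_t))$ noise. After a near round, it also receives $\sigma P_t(x_t)+\xi_t$, which is an affine Gaussian observation of $\theta$.

*Step 2: bounds on the regression.* In a near round, the normalized coordinates of $x_t$ satisfy $|u|/z\le\sinh2r\le3r$. The second observation therefore adds at most $C\sigma^2r^2\ln T/z_t^2$ to the trace of the precision.

We claim that, on every sample path,
$$J_t\succeq\lambda_tI,\qquad\operatorname{tr}J_t\le2k\lambda_t.\tag{14}$$
If (14) holds at time $t$, then $z_t^2\ge k^2/\operatorname{tr}J_t\ge k/(2\lambda_t)$. For small $c_3$, the trace increment above is at most $\gamma k\lambda_t$. The first observation adds $\gamma\lambda_tI$, so (14) follows by induction.

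Consequently,
$$z_t^{-2}J_t^{-1}\preceq\frac2kI,\qquad\tfrac12e^{-R}\le z_t^{*2}\le2e^{-R/2}.\tag{15}$$
Whenever (13) is used, Lemma 3 therefore applies and $R/5\le\rho(o_t,x^*)\le R$. The condition on $\omega_1$ also gives $x^*\in K$. Thus $|F_t|\le CR$ on $K$.

Our assumption on $T$ makes $\sigma R$ sufficiently small. Hence $f_t$ takes values in $[0,1]$ and is $1/(2R)$-Lipschitz, so $f_t\in\mathcal F$. Moreover, $x^*$ minimizes every nonzero $f_t$. No round contributes negative regret against it.

*Step 3: the corridor is hidden in an ideal game.* Consider a game with the same regression and no switch to zero, in which the feedback is
$$\tfrac12+\sigma P_t(x_t)1_{\rm near}+\frac{(\rho(x_t,o_t)-r)_+}{16R}+\xi_t.\tag{16}$$
Condition on all feedback and regression observations before round $t$. Then $x_t$ and $o_t$ are fixed, and $\theta\sim N(\mu_t,J_t^{-1})$ exactly. Hence $\omega_t$ is a centered Gaussian with covariance at most $2I/k$, and $\mathbb E|\omega_t|^2=1-z_t^{*2}$.

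Let $e=(e',e_d)$ be the unit direction from $o_t$ to $x_t$ in the Klein chart (1), chosen arbitrarily if the points coincide. By Gaussian concentration, with probability at least $1-T^{-2}$,
$$2|\langle\omega_t,e'\rangle|+\big||\omega_t|^2+z_t^{*2}-1\big|\le C\sqrt{\ln T/k}\le\tanh r.\tag{17}$$
Let $\mathcal E$ be the event that (17) holds in all rounds. It has probability at least $0.9$ in this game.

On $\mathcal E$, the condition $\big||\omega_t|^2-1\big|\le\epsilon_0$ always holds. By (1) and (17), $x^*$ lies in the Klein half-space $\{y:\langle y,e\rangle\le\tanh r\}$. This half-space is convex and contains $B(o_t,r)$, so it contains $C_t$. Its distance from $x_t$ is $(\rho(x_t,o_t)-r)_+$. Since $C_t\supset B(o_t,r)$, we conclude that
$$\rho(x_t,C_t)=(\rho(x_t,o_t)-r)_+\quad\text{on }\mathcal E.\tag{18}$$

*Step 4: transfer to the real game.* Put $n=\lceil R^2\sigma T/r\rceil$, which is at most $T/2$. Define a hybrid game by adding $\sigma F_t(x_t)$ to (16) in the first $n$ far rounds, as long as the condition on $\omega_t$ has not failed.

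Given $\theta$ and the history, the hybrid and ideal feedback differ by a Gaussian mean shift of at most $C\sigma R$, in at most $n$ rounds. By the chain rule, the Kullback–Leibler divergence between the two joint laws of $\theta$ and all observations is at most
$$Cn\sigma^2R^2\ln T\le CR^{11/2}k^5/\sqrt T.$$
This is below $0.02$ when $T\ge Cd^{10}\zeta^{11}$. By Pinsker's inequality, $\mathcal E$ has probability at least $0.8$ in the hybrid game. With probability at least $0.7$, we also have $|\xi_t|\le1/4$ for all $t$.

Run the real and hybrid games with the same randomness. On the last event, Lemma 3 and (18) show that they coincide through the $n$-th far round, or through round $T$ if there are fewer far rounds. There are two cases.

- If there are at least $n$ far rounds, each of the first $n$ costs at least $r/(16R)$ against $x^*$. The regret is at least $\sigma RT/16$.
- Otherwise at least $T/2$ rounds are near. Each costs at least $\sigma\rho(o_t,x^*)/4\ge\sigma R/20$, so the regret is at least $\sigma RT/40$.

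The regret is nonnegative on every sample path. Therefore
$$\mathcal R_T\ge\frac{0.7\,\sigma RT}{40}\ge\frac{c\,(d\zeta)^{3/2}\sqrt T}{\ln T}.$$
This completes the proof. ∎
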